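\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the tightness of the hockey-stick converse for quantum information transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharma and Warsi bounded the fidelity of quantum information sent across a channel
by a hockey-stick divergence. We show that this bound, optimized over its parameters
and over the channel input, determines the optimal fidelity up to a universal
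constant, for every finite-dimensional channel and every code size $M$. The factor is
$2$ for entanglement generation. It is $4$ for entanglement transmission, where the
reference marginal of the input is required to have no eigenvalue above $1/M$. Cloning
channels show that neither factor can be smaller than $\e/(\e-1)$. We also prove a
quantum random coding union bound. It implies that, for each fixed input,
entanglement generation codes reach the hockey-stick bound with a loss of qubits that,
averaged over the target fidelity, is at most a universal constant. Lastly, starting
from the result of Cheng and Tomamichel for entanglement generation, we give a
regularized formula for the exact strong converse exponent of entanglement transmission.
\end{abstract}

\maketitle

\section{Introduction}

A channel capacity theorem consists of a converse and a code construction, and the two
meet in the limit of many channel uses \cite{shannon}. One would like them to meet
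before any limit is taken. A single quantity would then tell us how well a code of a
given size can perform over a given channel, whether its rate is below or above the
capacity.

For classical channels, such a quantity is the meta-converse of Polyanskiy, Poor and
Verd\'u \cite{ppv}. Matthews wrote it as a linear program \cite{matthews}. Barman and
Fawzi showed that the best code always attains a fraction $1-1/\e$ of the success
probability that this program allows \cite{barman-fawzi}. The sharpest companion of the
meta-converse in Ref.~\cite{ppv} is the random coding union bound, and Elkayam and Feder
related the two by writing the random coding error as an average of the converse over
nearby rates \cite{elkayam-feder}. Oufkir and Berta studied the question of Barman and
Fawzi for quantum channels with unlimited shared entanglement \cite{oufkir-berta}.

The capacity for unassisted quantum information transfer was found by Lloyd, Shor and
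Devetak \cite{lsd}. Sharma and Warsi carried the meta-converse over to this problem
\cite{sw}. They introduced the non-commutative hockey-stick divergence and showed that a
code of size $M$ with channel output $\rho^{AB}$ has fidelity
\begin{equation}
\label{sw-bound}
F \leq \tr\left(\rho^{AB} - \gamma \one \otimes \sigma^B\right)^+ + \frac{\gamma}{M}
\end{equation}
for every state $\sigma^B$ and every threshold $\gamma$. They took $\gamma \geq 1$. The
inequality holds for all $\gamma \geq 0$, and we shall use this range.

Their aim was the strong converse, which has since been settled. Kondra \emph{et al.}\
proved it for degradable and antidegradable channels \cite{kondra}. Cheng and Tomamichel
\cite{ct} and Beigi and Tomamichel \cite{bt} proved it for all finite-dimensional
channels. Ref.~\cite{ct} also gives the exact strong converse exponent of entanglement
generation, and notes that other fidelity criteria can have other exponents.

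One-shot achievability bounds are given in
Refs.~\cite{buscemi-datta,morgan-winter,bdl,tbr}, and a recent approach through state
discrimination is in Ref.~\cite{cheng}. The bounds based on smooth entropies differ
from their converses by an additive slack $\eta$ in the error and by a multiple of
$\log(1/\eta)$ qubits. Above the capacity $\eta$ has to be exponentially small, and this
costs a positive rate. We are not aware of an earlier bound that meets \eqref{sw-bound}
within a universal factor at the same code size.

We show that \eqref{sw-bound} is achievable in this sense. Let $h_\rho(M)$ be its right
side minimized over $\gamma$ and $\sigma^B$. Let $h_\cN(M)$ be the supremum of $h_\rho(M)$
over all inputs of the channel $\cN$, with a reference $A$ of any dimension, and let
$h_\cN(M|M)$ be the supremum over the inputs with $\rho^A \leq \one/M$. The optimal
fidelities $F_g$ and $F_t$ of entanglement generation and transmission then satisfy
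\begin{equation}
\label{main}
\tfrac12 \, h_\cN(M) \leq F_g(\cN,M) \leq h_\cN(M), \qquad
\tfrac14 \, h_\cN(M|M) \leq F_t(\cN,M) \leq h_\cN(M|M).
\end{equation}
Since $\cN$ is arbitrary, it may stand for any number of channel uses, with or without
memory.

A constant factor says little when the fidelity is of order one, and for that regime we
prove an additive bound. For each fixed input, the amount by which $h_\rho(M)$ exceeds
$F_g(\cN,M)$ is at most $16$ times the mean drop of $h_\rho$ when $\log M$ is raised by a
standard exponential random variable. We do not determine the best constants. The best
replacement for $1/2$ in \eqref{main} lies in $[1/2,\,1-1/\e]$. The optimization over
the input also remains in our formulas, as it does in the capacity formula.

Our approach rests on the observation that the semidefinite program dual to
\eqref{sw-bound} has the row and column constraints of the non-commutative Khintchine
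inequality \cite{lpp} and the non-commutative Grothendieck inequality \cite{haagerup}.
A proof of either inequality can therefore be turned into a code. For the factor $2$ we
adapt the truncation argument of Haagerup and Musat \cite{hm}. For the factor $4$ we adapt
Haagerup's argument in the form given by Naor, Regev and Vidick \cite{nrv}. Gaussian
quantum codes were analysed by Hayden, Shor and Winter \cite{hsw}. The additive bound
needs a different argument, a second moment estimate made at every spectral scale, and
its decoder is related to the quadratic recovery map of Tyson \cite{tyson}.

Section~\ref{sec-bound} sets up the hockey-stick bound and the Gaussian matrices.
Section~\ref{sec-gen} treats entanglement generation. Section~\ref{sec-trans} treats
entanglement transmission, gives its strong converse exponent, and ends with the cloning
channel. The Lemmas are proved in the Appendix.

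Throughout, systems have finite dimension, $|A|$ is the dimension of $A$, and logarithms
are to the base $\e$. We write $X^+$ for the positive part of a Hermitian matrix or a
real number, and $\|X\|_p$ for the Schatten norms. A contraction is a matrix of operator
norm at most $1$. If $X = \sum_i a_i \ket{u_i}\bra{v_i}$ is a singular value
decomposition with all $a_i > 0$, then for complex $z$ we put
\begin{equation}
X^{[z]} := \sum_i a_i^z \ket{u_i}\bra{v_i}.
\end{equation}
Identity factors are often omitted.

\section{Hockey-stick bound}
\label{sec-bound}

For a matrix $\rho \geq 0$ on $AB$ and a real $L > 0$, define
\begin{equation}
h_\rho(L) := \inf_{\gamma \geq 0,\ \sigma^B}
\left\{ \tr\left(\rho - \gamma \one \otimes \sigma^B\right)^+ + \frac{\gamma}{L} \right\},
\end{equation}
where $\sigma^B$ runs over the states of $B$. We call a matrix $T$ on $AB$ an
\emph{$L$-test} if
\begin{equation}
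0 \leq T \leq \one, \qquad \tr_A T \leq \one/L.
\end{equation}

\begin{lemma}
\label{dual}
$h_\rho(L)$ is the maximum of $\tr\, T\rho$ over all $L$-tests $T$, and hence it is
non-increasing in $L$. Moreover, there is a $Y \geq 0$ on $B$ such that, with
$Z = (\rho - L \one \otimes Y)^+$, we have $h_\rho(L) = \tr Z + \tr Y$ and the projector
onto the support of $Z$ is an $L$-test.
\end{lemma}

\subsection{Channel quantities}

An \emph{input} of a channel $\cN^{A' \to B}$ is a state $\rho^{AA'}$, pure or mixed, with
$A$ of any finite dimension. We put $\rho^{AB} = \cN(\rho^{AA'})$ and write $h_\rho$ for
$h_{\rho^{AB}}$. For real $K, L > 0$, define
\begin{equation}
h_\cN(L) := \sup_{\rho^{AA'}} h_\rho(L), \qquad
h_\cN(L|K) := \sup_{\rho^{AA'} :\ \rho^A \leq \one/K} h_\rho(L).
\end{equation}

\subsection{Gaussian matrices}

Fix an integer $M \geq 1$, systems $S$ and $\hat S$ with bases $\{\ket{m}\}_{m=1}^M$, and
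a basis $\{\ket{a}\}$ of $A$. Let $g_{ma}$ be independent circularly symmetric complex
Gaussian variables with $\E|g_{ma}|^2 = 1$. Let $C$ be a copy of $AB$, so that a matrix on
$AB$ is also a map $AB \to C$.

Write a map $x : AB \to C$ as $x = \sum_a \bra{a} \otimes x_a$, and a random map
$W : B \to \hat S C$ as $W = \sum_m \ket{m} \otimes W_m$. We pass between the two kinds by
\begin{equation}
\hat x := \sum_{m,a} \bar g_{ma} \, \ket{m} \otimes x_a, \qquad
\check W := \frac1M \sum_{m,a} \bra{a} \otimes \E\left[ g_{ma} W_m \right].
\end{equation}
The map $W \mapsto \check W$ is linear and sends $\hat x$ to $x$. Direct computation gives
\begin{equation}
\label{second}
\E\, \hat y^\dagger \hat x = M \, \tr_A \, y^\dagger x, \qquad
\E\, \hat x \hat x^\dagger = \one \otimes x x^\dagger, \qquad
\E\, \tr\, \hat x^\dagger W = M \, \tr\, x^\dagger \check W.
\end{equation}
We shall need the following three properties.

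\begin{lemma}
\label{wick}
Let $X = \sum_i \gamma_i X_i$ and $X' = \sum_i \gamma_i X'_i$, where the $\gamma_i$ are
independent standard complex Gaussian variables. Then
\begin{equation}
\label{wick-eq}
\E\, X'^\dagger X X^\dagger X' = (\E X'^\dagger X)(\E X^\dagger X')
+ \E\left[ X'^\dagger (\E X X^\dagger) X' \right].
\end{equation}
In particular, if $\E X^\dagger X \leq p\one$ and $\E X X^\dagger \leq q\one$, then
$\E (X^\dagger X)^2 \leq p(p+q)\one$ and $\E (X X^\dagger)^2 \leq q(p+q)\one$.
\end{lemma}

\begin{lemma}
\label{bessel}
Let $W : B \to \hat S C$ be random with $\E W W^\dagger \leq \one$ and
$\E W^\dagger W \leq (M/L)\one$. Then $\check W^\dagger \check W$ is an $L$-test. This
remains true if $\check W$ is formed with any random variables $e_{ma}$ in place of
$g_{ma}$, provided that $\frac1M \sum_m \E\, \bar e_{ma} e_{mb} = \delta_{ab}$.
\end{lemma}

\begin{lemma}
\label{polar}
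Let $Z \geq 0$ act on $AB$ and let $W = \hat Z^{[0]}$. Then
\begin{equation}
\tr\, Z \left( \one - \check W^\dagger \check W \right)
\leq 16 \int_0^1 \left[ \tr Z - h_Z(M/v) \right] dv.
\end{equation}
\end{lemma}

\section{Entanglement generation over quantum channel}
\label{sec-gen}

\subsection{The task and its converse}

Alice prepares a state $\rho^{AA'}$ with $|A| = M$ and sends $A'$ through $\cN$. Bob
applies a channel $\cD^{B \to \hat S}$. The fidelity of this code is
$\tr\, \phi\, \cD(\rho^{AB})$, where $\phi$ is the projector onto
$\ket{\phi} = M^{-1/2} \sum_m \ket{m}\ket{m}$. We denote the largest fidelity by
$F_g(\cN,M)$.

The fidelity equals $\tr\, T \rho^{AB}$ with $T = \cD^\dagger(\phi)$. Since $\cD^\dagger$
is completely positive and unital, $T$ is an $M$-test. Lemma~\ref{dual} then gives the
converse \eqref{sw-bound} of Ref.~\cite{sw}, and so $F_g(\cN,M) \leq h_\cN(M)$.

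To construct codes, it is convenient to write the fidelity as the squared norm of a
bilinear map. Let $V : A' \to BE$ be a Stinespring isometry of $\cN$ and let $E'$ be any
further system. For $U : S \to A'E'$ and $W : B \to \hat S C$, define the vector
\begin{equation}
\cB(U,W) := \bra{\phi}^{A \hat S} \, W V U \, \ket{\phi}^{AS}
= \frac1M \sum_m W_m V U \ket{m}
\end{equation}
of $CEE'$. Suppose that $W$ is a contraction. Alice can prepare $U\ket{\phi}$, normalized,
and discard $E'$. Bob can complete $\tr_C\, W (\cdot) W^\dagger$ to a channel, and the
added part does not lower the fidelity. Hence,
\begin{equation}
\label{code-g}
\|\cB(U,W)\|^2 \leq F_g(\cN,M) \, \|U\|_2^2 / M.
\end{equation}

Now take any input $\rho^{AA'}$, with no restriction on $|A|$. Let
$\sum_a \ket{a}^A \ket{f_a}^{A'E'}$ be a purification, and put
\begin{equation}
\label{defX}
\ket{\psi} := \sum_a \ket{a} \otimes V \ket{f_a}, \qquad
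X := \sum_{m,a} g_{ma} \ket{f_a}\bra{m}.
\end{equation}
The vector $\ket{\psi}$ purifies $\rho^{AB}$, and
\begin{equation}
\label{momX}
\E X^\dagger X = \one, \qquad \E X X^\dagger = M \rho^{A'E'}, \qquad
\E\, \cB(X,W) = \check W \ket{\psi}.
\end{equation}
For every random contraction $W$, Jensen's inequality and \eqref{code-g} give
\begin{equation}
\label{random-code}
\tr\, \check W^\dagger \check W \rho^{AB} = \|\E\, \cB(X,W)\|^2
\leq F_g(\cN,M) \, \E \|X\|_2^2 / M = F_g(\cN,M).
\end{equation}
It remains to choose the decoder $W$.

\subsection{Fidelity within a factor of two}

\begin{theorem}
\label{thm-two}
For every channel $\cN$, every input $\rho$, every integer $M \geq 1$ and every real $L>0$,
\begin{equation}
F_g(\cN,M) \geq \frac{L}{L+M} \, h_\rho(L).
\end{equation}
In particular, $\frac12 h_\cN(M) \leq F_g(\cN,M) \leq h_\cN(M)$.
\end{theorem}

\begin{proof}
Let $T$ be an optimal $L$-test for $\rho^{AB}$, let $t = \sqrt{T}$, and let $u = M/L$.
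By \eqref{second}, $\E\, \hat t^\dagger \hat t \leq u\one$ and
$\E\, \hat t \hat t^\dagger \leq \one$. Lemma~\ref{wick} gives
\begin{equation}
\label{fourth-t}
\E (\hat t^\dagger \hat t)^2 \leq u(1+u)\one, \qquad
\E (\hat t \hat t^\dagger)^2 \leq (1+u)\one.
\end{equation}
Put $c = \frac12\sqrt{1+u}$. Let $W$ and $W'$ be obtained from $\hat t$ by replacing each
singular value $y$ with $\min\{y/c,1\}$ and with $2(y-c)^+$, respectively. Then $W$ is a
contraction and $\hat t = cW + \frac12 W'$.

Since $2(y-c)^+ \leq y^2/(2c) = y^2/\sqrt{1+u}$, it follows from \eqref{fourth-t} that
$\E W'^\dagger W' \leq u\one$ and $\E W' W'^\dagger \leq \one$. By Lemma~\ref{bessel},
$\check W'^\dagger \check W'$ is an $L$-test. Therefore,
\begin{equation}
\sqrt{h_\rho(L)} = \| t \psi \|
\stackrel{a}{\leq} c \, \|\check W \psi\| + \tfrac12 \|\check W' \psi\|
\stackrel{b}{\leq} c \sqrt{F_g(\cN,M)} + \tfrac12 \sqrt{h_\rho(L)},
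\end{equation}
where $a$ holds since $t = c \check W + \frac12 \check W'$, and $b$ uses
\eqref{random-code} and Lemma~\ref{dual}. Rearranging gives
$h_\rho(L) \leq (1+u) F_g(\cN,M)$.
\end{proof}

One consequence is that a noiseless side channel, however large, contributes its own
qubits and at most a factor of $2$ in the fidelity.

\begin{corollary}
Let $\mathrm{id}_K$ be the identity channel of dimension $K$. For all positive integers
$K$, $L$ and $M$,
\begin{equation}
F_g(\cN,M) \geq \frac{L}{L+M} \, F_g(\cN \otimes \mathrm{id}_K, LK).
\end{equation}
\end{corollary}

\begin{proof}
Let $J$ be the system sent through $\mathrm{id}_K$. A code of size $LK$ gives a matrix
$0 \leq T \leq \one$ on $AJB$ with $\tr_A T = \one/(LK)$, so that $\tr_{AJ} T = \one/L$.
Apply Theorem~\ref{thm-two} with $AJ$ as the reference.
\end{proof}

\subsection{Random coding union bound}

The decoder above uses a single test. We now use the tests of all sizes beyond $L$
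together. Define the mean drop of the hockey-stick bound by
\begin{equation}
\Delta_\rho(L) := \int_0^1 \left[ h_\rho(L) - h_\rho(L/v) \right] dv
= \int_0^\infty \e^{-\xi} \left[ h_\rho(L) - h_\rho(L\e^{\xi}) \right] d\xi.
\end{equation}

\begin{theorem}
\label{thm-add}
For every channel $\cN$, every input $\rho$ and every real $L \geq 1$,
\begin{equation}
\label{additive}
F_g(\cN,\lfloor L \rfloor) \geq h_\rho(L) - 16 \, \Delta_\rho(L).
\end{equation}
Consequently, for every integer $M \geq 1$,
\begin{equation}
\label{rcu}
1 - F_g(\cN,M) \leq 16 \int_0^1 \left[ 1 - h_\rho(M/v) \right] dv,
\end{equation}
and
\begin{equation}
\label{area}
\int_0^\infty \left[ h_\rho(\e^x) - F_g(\cN,\lfloor \e^x \rfloor) \right]^+ dx \leq 16.
\end{equation}
\end{theorem}

\begin{proof}
Let $M = \lfloor L \rfloor$, so that $M \leq L \leq 2M$, and write $\rho$ for $\rho^{AB}$.
Take $Y$ and $Z$ from Lemma~\ref{dual}. Let $P$ project onto the support of $Z$, and put
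$\tilde Y = L \one \otimes Y$. The negative part of $\rho - \tilde Y$ is
\begin{equation}
(\one-P)(\tilde Y - \rho)(\one-P) \leq (\one-P) \tilde Y (\one-P)
\leq 2 \tilde Y + 2 P \tilde Y P.
\end{equation}
Hence,
\begin{equation}
\label{sandwich}
Z - \tilde Y - 2 P \tilde Y P \leq \rho \leq Z + \tilde Y.
\end{equation}

Choose the decoder $W = \hat Z^{[0]}$ and put $T_W = \check W^\dagger \check W$. This is an
$M$-test by Lemma~\ref{bessel}, so $\tr\, T_W \tilde Y \leq 2\, \tr Y$. Since $P$ is an
$L$-test, we also have $\tr\, T_W P \tilde Y P \leq \tr\, P \tilde Y \leq \tr Y$. The left
inequality in \eqref{sandwich} now gives
\begin{equation}
\label{step1}
\tr\, T_W \rho \geq \tr\, T_W Z - 4\, \tr Y.
\end{equation}
Pairing the right inequality with an optimal $(L/v)$-test for $\rho$ gives
$h_\rho(L/v) \leq h_Z(L/v) + v \, \tr Y$. Since $h_Z(L/v) \leq h_Z(M/v)$ and
$h_\rho(L) = \tr Z + \tr Y$, we get
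\begin{equation}
\label{step2}
\tr Z - h_Z(M/v) \leq h_\rho(L) - h_\rho(L/v) - (1-v) \, \tr Y.
\end{equation}
Putting these together,
\begin{align}
\tr\, T_W \rho
& \stackrel{a}{\geq} \tr Z - 4\, \tr Y - 16 \int_0^1 \left[ \tr Z - h_Z(M/v) \right] dv \\
& \stackrel{b}{\geq} \tr Z + 4\, \tr Y - 16\, \Delta_\rho(L) \\
\label{TW}
& \geq h_\rho(L) - 16\, \Delta_\rho(L),
\end{align}
where $a$ uses \eqref{step1} and Lemma~\ref{polar}, and $b$ uses \eqref{step2}. With
\eqref{random-code}, this proves \eqref{additive}.

For \eqref{rcu}, take $L = M$ and note that
$\Delta_\rho(M) = \int_0^1 [1 - h_\rho(M/v)] \, dv - [1 - h_\rho(M)]$. For \eqref{area},
note that $h_\rho$ is non-increasing with values in $[0,1]$. Therefore
$\int_0^\infty [h_\rho(\e^x) - h_\rho(\e^{x+\xi})] \, dx \leq \xi$, and so
$\int_0^\infty \Delta_\rho(\e^x) \, dx \leq \int_0^\infty \xi \e^{-\xi} d\xi = 1$.
\end{proof}

The area in \eqref{area} can also be read horizontally. For a target fidelity
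$f \in (0,1)$, let $M(f)$ be the largest $M$ with $F_g(\cN,M) \geq f$. Let $L_\rho(f)$ be
the supremum of all $L \geq 1$ with $h_\rho(L) \geq f$, or $1$ if there is none. For
$\log[M(f)+1] \leq x < \log L_\rho(f)$ we have
$F_g(\cN,\lfloor \e^x \rfloor) < f \leq h_\rho(\e^x)$. Fubini's theorem then gives
\begin{equation}
\int_0^1 \left[ \log \frac{L_\rho(f)}{M(f)+1} \right]^+ df \leq 16.
\end{equation}
Thus the hockey-stick bound of any one input is reached with an average loss of fewer
than $25$ qubits, whatever the channel and the number of its uses. The input is held
fixed here. We make no such claim for the envelope $h_\cN$.

\section{Entanglement transmission over quantum channel}
\label{sec-trans}

\subsection{The task and its converse}

We turn to the task considered in Ref.~\cite{sw}. Alice is handed the half $S$ of
$\ket{\phi}^{AS}$ and cannot act on $A$. She applies a channel $\cE^{S \to A'}$, and Bob
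decodes as before. We denote the largest fidelity by $F_t(\cN,M)$.

Such a code is an entanglement generation code with $\rho^A = \one/M$. Hence,
$F_t \leq F_g$ and $F_t(\cN,M) \leq h_\cN(M|M)$. If $U$ and $W$ are both contractions,
then Alice can complete $\tr_{E'}\, U(\cdot)U^\dagger$ to an encoder, and
\begin{equation}
\label{code-t}
\|\cB(U,W)\|^2 \leq F_t(\cN,M).
\end{equation}
If $U$ and $W$ are bounded only in the mean, the hockey-stick bound takes the place of
$F_t$.

\begin{lemma}
\label{relax}
Let $U : S \to A'E'$ and $W : B \to \hat S C$ be jointly distributed random matrices with
\begin{equation}
\E U^\dagger U \leq \one, \quad \E U U^\dagger \leq \frac MK \one, \quad
\E W W^\dagger \leq \one, \quad \E W^\dagger W \leq \frac ML \one.
\end{equation}
Then $\|\E\, \cB(U,W)\|^2 \leq h_\cN(L|K)$.
\end{lemma}

\subsection{Fidelity within a factor of four}

\begin{theorem}
\label{thm-four}
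For every channel $\cN$, every integer $M \geq 1$ and all real $K, L > 0$,
\begin{equation}
F_t(\cN,M) \geq \frac{K}{K+M} \, \frac{L}{L+M} \, h_\cN(L|K).
\end{equation}
In particular, $\frac14 h_\cN(M|M) \leq F_t(\cN,M) \leq h_\cN(M|M)$.
\end{theorem}

\begin{proof}
Take an input with $\rho^A \leq \one/K$, an optimal $L$-test $T$ for it, $t = \sqrt T$,
and $X$ as in \eqref{defX}. Put
\begin{equation}
\alpha = \sqrt{1+M/K}, \qquad \beta = \sqrt{1+M/L}, \qquad \theta = 1/(\alpha\beta).
\end{equation}
The states $\rho^{A'E'}$ and $\rho^A$ have the same non-zero eigenvalues, so \eqref{momX}
and Lemma~\ref{wick} give
\begin{equation}
\label{fourth-X}
\E (X^\dagger X)^2 \leq \alpha^2 \one, \qquad
\E (X X^\dagger)^2 \leq \alpha^2 (M/K) \one.
\end{equation}

Let $r$ be a real random variable with density $\frac12 \mathrm{sech}(\pi r/2)$,
independent of the $g_{ma}$. Its characteristic function is $\mathrm{sech}$, and so
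$2y = \E_r [ y^{ir} + y^{2+ir} ]$ for every $y > 0$. Apply this with $y = \theta ab$, where
$a$ and $b$ run over the non-zero singular values of $X$ and $\hat t$. By bilinearity,
\begin{equation}
\label{secant}
2\theta \, \cB(X,\hat t) = \E_r \, \cB\big( \theta^{ir} X^{[ir]}, \hat t^{[ir]} \big)
+ \theta \, \E_r \, \cB\big( \theta^{ir} X^{[2+ir]}/\alpha, \ \hat t^{[2+ir]}/\beta \big).
\end{equation}
Now average over the $g_{ma}$. The left side becomes $2\theta \, t \ket{\psi}$. In the
first term on the right both arguments are contractions, so \eqref{code-t} applies. In
the second term the arguments satisfy the hypotheses of Lemma~\ref{relax}, by
\eqref{fourth-X} and \eqref{fourth-t}. Taking norms, we get
\begin{equation}
2\theta \sqrt{h_\rho(L)} \leq \sqrt{F_t(\cN,M)} + \theta \sqrt{h_\cN(L|K)}.
\end{equation}
The supremum over the input gives $\theta^2 h_\cN(L|K) \leq F_t(\cN,M)$.
\end{proof}

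Theorem~\ref{thm-add} carries over to this task with one extra term. For every input,
every $L \geq 1$ and $M = \lfloor L \rfloor$,
\begin{equation}
\sqrt{F_t(\cN,M)} \geq \sqrt{\left[ h_\rho(L) - 16\, \Delta_\rho(L) \right]^+}
- \sqrt{M \, \tr (\rho^A)^2}.
\end{equation}
To see this, keep the decoder $W$ of \eqref{TW} and use the encoder $X^{[0]}$. By
\eqref{code-g}, this changes $\cB(X,W)$ by at most $\|X - X^{[0]}\|_2/\sqrt M$ in norm. By
\eqref{wick-eq},
$\E \|X - X^{[0]}\|_2^2 \leq \E \|X^\dagger X - \one\|_2^2 = M^2 \, \tr (\rho^A)^2$.

\subsection{Strong converse exponent}

The constraint on $\rho^A$ separates the two tasks even at exponential order. For a
noiseless channel of dimension $d \leq M$, we have $F_g = d/M$ and $F_t = (d/M)^2$. We now
find the effect of this constraint for every channel. For a rate $\cR \geq 0$, let
\begin{equation}
E_t(\cR) := \lim_{n \to \infty} -\frac1n \log \sup_{M \geq \e^{n\cR}} F_t(\cN^{\otimes n},M),
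\end{equation}
and define $E_g(\cR)$ from $F_g$ in the same way. Define
\begin{equation}
I_s(\cN) := \left\{
\begin{array}{ll}
\displaystyle \sup_{\rho^{AA'} \, \mathrm{pure}} \ \inf_{\sigma^B > 0} \
\log \big\| (\sigma^B)^{-s/2} \rho^{AB} (\sigma^B)^{-s/2} \big\|_{1/(1-s)}, & \quad 0 \leq s < 1, \\[3ex]
\displaystyle \sup_{\rho^{AA'} : \, \rho^A > 0} \
\log \min \big\{ \tr Y : \rho^{AB} \leq (\rho^A)^{s-1} \otimes Y \big\}, & \quad 1 \leq s \leq 2,
\end{array}
\right.
\end{equation}
where $\sigma^B$ is a state, and put
$I_s^{\mathrm{reg}}(\cN) := \lim_n I_s(\cN^{\otimes n})/n$.

Up to signs, the first branch is the sandwiched version of the function $E_0^*$ of
Ref.~\cite{sw}. Theorem~5 of Ref.~\cite{ct} states that, for every finite-dimensional
channel and every $\cR \geq 0$,
\begin{equation}
\label{ct-eq}
E_g(\cR) = \sup_{0 < s < 1} \left[ s\cR - I_s^{\mathrm{reg}}(\cN) \right].
\end{equation}
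The R\'enyi order $1/(1-s)$ reaches infinity at $s = 1$. On the second branch the order
stays infinite, and the coherent information turns into the mutual information.

\begin{theorem}
\label{thm-exp}
For every channel $\cN$ and every $\cR \geq 0$,
\begin{equation}
E_t(\cR) = \sup_{0 \leq s \leq 2} \left[ s\cR - I_s^{\mathrm{reg}}(\cN) \right].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app-exp}. It uses \eqref{ct-eq} and is otherwise elementary.

\subsection{Gap for the universal cloning channel}

We finally show that the constants above cannot be removed. The example is the optimal
universal cloner \cite{werner} in high dimension.

\begin{theorem}
\label{thm-gap}
For all integers $L \geq 2$ and $M \geq 1$, there are channels $\cN_j$, with input
dimension tending to infinity, whose maximally entangled inputs satisfy $h_\rho(L) = 1$,
while
\begin{equation}
\limsup_{j \to \infty} F_g(\cN_j,M) \leq \frac LM \left[ 1 - (1-1/L)^{M+1} \right].
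\end{equation}
\end{theorem}

\begin{proof}
Let $d = (L-1)j + L$ and $A' = \mathbb{C}^d$. Let $B$ be the symmetric subspace of $j+1$
copies of $\mathbb{C}^d$, with the occupation number basis $\ket{k}$,
$k = (k_1,\dots,k_d)$. Let $c_a$ be the annihilation operators from $j+1$ to $j$
particles. They satisfy $\sum_a c_a^\dagger c_a = (j+1)\one$ and
$\sum_a c_a c_a^\dagger = (d+j)\one$. The channel is
\begin{equation}
\cN_j(\ket{a}\bra{b}) = \kappa \, c_a^\dagger c_b, \qquad \kappa = \frac{d}{(j+1)|B|},
\end{equation}
and it has this form in every orthonormal basis of $A'$. The matrix
$T = \frac{1}{d+j} \sum_{a,b} \ket{a}\bra{b} \otimes c_a^\dagger c_b$ is a projector with
$\tr_A T = \frac{j+1}{d+j}\one = \one/L$. The output of the maximally entangled input is
proportional to $T$, and so $h_\rho(L) = 1$.

Now take $j$ so large that $d > M$, and consider any code of size $M$. By linearity we
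may assume that its input is pure, and in suitable bases it is
$\sum_{m \leq M} \sqrt{p_m} \ket{m}\ket{m}$. The output is $\kappa \, x^\dagger x$ with
$x = \sum_{m \leq M} \sqrt{p_m} \bra{m} \otimes c_m$. Let $Y$ be the diagonal matrix on $B$
with
\begin{equation}
Y(k) = \left\{
\begin{array}{ll}
0, & \quad k_1 = \dots = k_M = 0, \\
\kappa \big( 1 + \sum_{m \leq M} p_m k_m \big), & \quad \mbox{otherwise}.
\end{array}
\right.
\end{equation}
Then $x$ vanishes on the kernel of $\one \otimes Y$. With the inverse taken on the
support, $x Y^{-1} x^\dagger = \sum_m p_m c_m Y^{-1} c_m^\dagger$ is diagonal. If $1_m$ is
the $m$-th unit vector, its entry at a $j$-particle occupation $k$ is
\begin{equation}
\sum_{m \leq M} \frac{p_m (k_m+1)}{Y(k+1_m)}
\leq \frac{\sum_m p_m (k_m+1)}{\kappa \left( 1 + \sum_m p_m k_m \right)} = \frac1\kappa.
\end{equation}
Hence, $\kappa \, x^\dagger x \leq \one \otimes Y$, and the fidelity is at most $\tr Y/M$.

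Each $k_m$ has mean $(j+1)/d$ over the basis of $B$. Counting the basis vectors with
$k_1 = \dots = k_M = 0$, we get
\begin{equation}
\tr Y = 1 + \frac{d}{j+1} \left[ 1 - \prod_{i=1}^M \frac{d-i}{d+j+1-i} \right].
\end{equation}
As $j \to \infty$, this tends to
$1 + (L-1)[1 - (1-1/L)^M] = L[1 - (1-1/L)^{M+1}]$.
\end{proof}

For $L = M$, these channels have $h_{\cN_j}(M) = h_{\cN_j}(M|M) = 1$. Letting
$M \to \infty$ shows that neither $1/2$ nor $1/4$ in \eqref{main} can be replaced by a
number larger than $1 - 1/\e$, the classical constant of Ref.~\cite{barman-fawzi}.

Next let $L, M \to \infty$ with $M/L \to u \in (0,1)$. Scaling $T$ gives
$h_\rho(M/v) \geq \min\{1, vL/M\}$, so that $h_\rho(M) = 1$ and
$\Delta_\rho(M) \leq M/(2L)$. In the limit, $1 - F_g$ is at least
$1 - (1-\e^{-u})/u = u/2 - O(u^2)$. Thus the correction in \eqref{additive} is of the
right order for these channels, and $16$ cannot be replaced by a number smaller than $1$.

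\appendix

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{dual}]
Write $\gamma \sigma^B = LY$ and $Z = (\rho - L\one \otimes Y)^+$, so that $h_\rho(L)$ is
the infimum of $\tr Z + \tr Y$ over $Y \geq 0$. For every $L$-test $T$,
\begin{equation}
\label{weak}
\tr\, T\rho \leq \tr\, TZ + L \, \tr \left( Y \, \tr_A T \right) \leq \tr Z + \tr Y.
\end{equation}
The right side equals
$\max_{0 \leq T \leq \one} \{ \tr\, T\rho + \tr\, Y (\one - L \, \tr_A T) \}$, which is the
Lagrange dual function of the maximization over $L$-tests. A small multiple of $\one$ is
strictly feasible. By Slater's condition, some pair $(T,Y)$ gives equality in
\eqref{weak}. For this pair $\tr (\one - T) Z = 0$. Hence $T$ dominates the support
projector of $Z$, and that projector is an $L$-test.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{wick}]
Expand and use
$\E\, \bar\gamma_i \gamma_j \bar\gamma_k \gamma_l = \delta_{ij}\delta_{kl} + \delta_{il}\delta_{jk}$
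to get \eqref{wick-eq}. Taking $X' = X$ gives $\E (X^\dagger X)^2 \leq (p^2 + qp)\one$. The
other bound follows on replacing $X$ with $X^\dagger$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bessel}]
Regard $m$ as a further random variable, uniform and independent of the rest. Then the
$e_{ma}$, indexed by $a$, form an orthonormal family, and so do their conjugates. Put
$t_a = \frac1M \sum_m \E\, e_{ma} W_m$. For unit vectors $b$ of $B$ and $c$ of $C$,
Bessel's inequality gives
\begin{equation}
\sum_a \|t_a b\|^2 \leq \frac1M \sum_m \E \|W_m b\|^2 \leq \frac1L, \qquad
\sum_a \|t_a^\dagger c\|^2 \leq \frac1M \sum_m \E \big\| W^\dagger (\ket{m} \otimes c) \big\|^2 \leq 1.
\end{equation}
These say that $\tr_A \check W^\dagger \check W \leq \one/L$ and
$\check W \check W^\dagger \leq \one$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{polar}]
For $z > 0$, put
\begin{equation}
D_z = Z^2 (Z^2 + z^2)^{-1}, \qquad Q_z = M \, \tr_A D_z.
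\end{equation}
We shall repeatedly use $\frac2\pi \int_0^\infty \frac{q^2}{q^2+z^2} \, dz = q$ for
$q \geq 0$. In particular, $\frac2\pi \int_0^\infty D_z \, dz = Z$.

We first prove the second moment estimate
\begin{equation}
\label{pz}
\E\, \tr\, \hat Z^\dagger (\hat Z \hat Z^\dagger + z^2)^{-1} \hat Z
\geq \tr\, Q_z (\one + Q_z)^{-1}.
\end{equation}
Let $y = Z (Z^2+z^2)^{-1} [ \one \otimes (\one + Q_z)^{-1} ]$. By \eqref{second},
\begin{equation}
\label{pz-mom}
\E\, \hat y^\dagger \hat Z = Q_z (\one + Q_z)^{-1}, \qquad
\E\, \tr\, \hat y^\dagger (\E \hat Z \hat Z^\dagger + z^2) \hat y
= M \, \tr\, y^\dagger (Z^2+z^2) y = \tr\, Q_z (\one + Q_z)^{-2}.
\end{equation}
Therefore,
\begin{align}
\E\, \tr\, \hat Z^\dagger (\hat Z \hat Z^\dagger + z^2)^{-1} \hat Z
& \stackrel{a}{\geq} 2 \, \mathrm{Re}\, \E\, \tr\, \hat y^\dagger \hat Z
- \E\, \tr\, \hat y^\dagger (\hat Z \hat Z^\dagger + z^2) \hat y \\
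& \stackrel{b}{=} \tr \left[ 2 Q_z (\one+Q_z)^{-1} - (Q_z^2 + Q_z)(\one+Q_z)^{-2} \right],
\end{align}
where $a$ comes from completing the square, and $b$ uses \eqref{wick-eq} and
\eqref{pz-mom}. This is \eqref{pz}.

Integrated against $\frac2\pi dz$, the left side of \eqref{pz} gives
$\E \|\hat Z\|_1 = \E\, \tr\, \hat Z^\dagger W = M \, \tr\, Z \check W$. Likewise,
$\tr\, Q_z$ gives $M \, \tr Z$. Since
$\check W^\dagger \check W \geq \check W + \check W^\dagger - \one$, we get
\begin{equation}
\label{loss}
\tr\, Z (\one - \check W^\dagger \check W) \leq 2 \left( \tr Z - \tr\, Z \check W \right)
\leq \frac2M \cdot \frac2\pi \int_0^\infty \tr\, Q_z^2 (\one + Q_z)^{-1} dz.
\end{equation}

Next we compare $Q_z$ with the tests. Let $v \in (0,1]$, let $T$ be an $(M/v)$-test, and
put $T' = \one - T$. Since $0 \leq D_z \leq \one$,
\begin{equation}
D_z \leq 2\, T D_z T + 2\, T' D_z T' \leq 2\, T + 2\, T' D_z T'.
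\end{equation}
Hence $Q_z - 2v \one \leq 2M \, \tr_A T' D_z T'$, and so
$\tr (Q_z - 2v\one)^+ \leq 2M \, \tr\, D_z T'$. Integrating over $z$ and taking $T$ optimal
for $Z$, we get
\begin{equation}
\label{level}
\frac2\pi \int_0^\infty \tr (Q_z - 2v\one)^+ dz \leq 2M \left[ \tr Z - h_Z(M/v) \right].
\end{equation}
Finally, for $q \geq 0$,
\begin{equation}
\frac{q^2}{1+q} \leq 4 \int_0^1 (q - 2v)^+ dv,
\end{equation}
since the right side equals $q^2$ for $q \leq 2$ and $4(q-1)$ for $q \geq 2$. Apply this to
the eigenvalues of $Q_z$ in \eqref{loss}, exchange the two integrals, and use
\eqref{level}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{relax}]
Again regard $m$ as uniformly random. The coordinates of the random vector $U\ket{m}$ span
a finite-dimensional space of square-integrable functions. Let $e_{ma}$, indexed by $a$,
be an orthonormal basis of this space, and let $A$ have the basis $\{\ket{a}\}$. Then
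$U\ket{m} = \sum_a e_{ma} \ket{f_a}$ for fixed vectors $\ket{f_a}$ of $A'E'$, and
\begin{equation}
\sum_a \ket{f_a}\bra{f_a} = \frac1M \E U U^\dagger \leq \frac{\one}{K}, \qquad
\sum_a \|f_a\|^2 = \frac1M \tr\, \E U^\dagger U \leq 1.
\end{equation}
So $\sum_a \ket{a}\ket{f_a}$ has norm at most $1$, and its marginal on $A$ is at most
$\one/K$. Form $\check W$ with the $e_{ma}$. Then
$\E\, \cB(U,W) = \check W \sum_a \ket{a} \otimes V \ket{f_a}$, and
$\check W^\dagger \check W$ is an $L$-test by Lemma~\ref{bessel}.

It remains to normalize the input. Enlarge $A$ by $\lceil K \rceil$ dimensions, and put
the missing weight on the maximally mixed state of these dimensions, in product with any
state of $A'$. Extend the test by zero. The resulting input has $\rho^A \leq \one/K$ and
$h_\rho(L) \geq \|\E\, \cB(U,W)\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm-exp}}
\label{app-exp}

Let $d = |A'|$, and define
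\begin{equation}
\varphi(M) = M \sqrt{F_t(\cN,M)}, \qquad
C_s(\cN) = \sup_M M^s F_t(\cN,M), \qquad
C^g_s(\cN) = \sup_M M^s F_g(\cN,M).
\end{equation}
For a transmission code, $M^2$ times the fidelity is the trace of the linear map
$\cD \circ \cN \circ \cE$. This equals the trace of $\cN \circ (\cE \circ \cD)$, where
$\cE \circ \cD$ is an arbitrary channel from $B$ to $A'$ that factors through dimension
$M$. Hence $\varphi$ is non-decreasing, and it is constant for $M \geq d$. Embedding a
code in a larger dimension shows that $M F_g(\cN,M)$ is also non-decreasing.

We first prove the one-shot comparisons
\begin{align}
\label{comp1}
C_s(\cN) \leq C^g_s(\cN) & \leq (1+\log d)^2 \, C_s(\cN), \qquad 0 \leq s \leq 1, \\
\label{comp2}
C_s(\cN) \leq \e^{I_s(\cN)} & \leq (1+\log d)^2 \, C_s(\cN), \qquad 1 \leq s \leq 2.
\end{align}
The left inequality of \eqref{comp1} is $F_t \leq F_g$. For the left inequality of
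\eqref{comp2}, a transmission code has $\rho^A = \one/M$, and
$\rho^{AB} \leq M^{1-s} \one \otimes Y$ bounds its fidelity by $M^{-s} \tr Y$.

For the right inequalities, take an input and restrict $A$ to the support of $\rho^A$.
Write a purification in Schmidt form as $\sum_a \sqrt{\lambda_a} \ket{a} \ket{w_a}$, with
$\lambda_1 \geq \lambda_2 \geq \dots > 0$, and put
$\ket{\chi_r} = \sum_{a \leq r} \ket{a} \otimes V \ket{w_a}$. Let $\Gamma \geq 0$ act on
$AB$ with $\tr_A \Gamma \leq \one$. The compression of $\Gamma$ to $a \leq r$ is the Choi
matrix of the adjoint of a trace non-increasing decoder of size $r$, and
$\ket{a} \mapsto \ket{w_a}$ defines an encoder. Hence
$\|\Gamma^{1/2} \chi_r\| \leq \varphi(r)$.

Let $b \in [0,1/2]$, and put $\omega(r) = \min\{r,d\}^b$ for $r \geq 1$ and $\omega(0) = 0$.
Suppose that $\varphi(r) \leq \mu \, \omega(r)$ for all $1 \leq r \leq |A|$. With
$\lambda_{|A|+1}^b$ read as $0$,
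\begin{align}
\Big\| \Gamma^{1/2} \sum_a \lambda_a^b \ket{a} \otimes V \ket{w_a} \Big\|& \leq \sum_r (\lambda_r^b - \lambda_{r+1}^b) \, \|\Gamma^{1/2} \chi_r\|
\leq \mu \sum_r \lambda_r^b \left[ \omega(r) - \omega(r-1) \right] \nonumber \\
\label{layers}
& \leq \mu \sum_{r \leq d} \frac1r \leq \mu (1 + \log d).
\end{align}
In the second line we have used $\lambda_r \leq 1/r$, and $1 - (1-1/r)^b \leq 1/r$ for
$r \geq 2$.

We always have $\varphi(r) \leq \sqrt{C_s} \, \min\{r,d\}^{1-s/2}$. For \eqref{comp1},
take a generation code of size $M$, so that $r \leq M$. Apply \eqref{layers} with
$b = 1/2$, $\mu^2 = C_s M^{1-s}$, and $\Gamma$ the compression of $M \cD^\dagger(\phi)$ to
the support of $\rho^A$. For \eqref{comp2}, semidefinite duality gives
\begin{equation}
\min \left\{ \tr Y : \rho^{AB} \leq (\rho^A)^{s-1} \otimes Y \right\}
= \max_\Gamma \ \tr \left[ \Gamma \, (\rho^A)^{(1-s)/2} \rho^{AB} (\rho^A)^{(1-s)/2} \right].
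\end{equation}
Apply \eqref{layers} with $b = 1 - s/2$ and $\mu^2 = C_s$. This proves both comparisons.

Sizes and fidelities multiply under tensor products of codes. By Fekete's lemma, the limit
defining $E_t$ exists and is the infimum over $n$, and
$c_s := \lim_n \frac1n \log C_s(\cN^{\otimes n})$ exists and is the supremum over $n$.
Tensor products also show that $E_t$ is midpoint convex. Since $\varphi$ is
non-decreasing for every $\cN^{\otimes n}$, we have
$0 \leq E_t(\cR') - E_t(\cR) \leq 2(\cR' - \cR)$ for $\cR' \geq \cR$. So $E_t$ is convex
with slopes in $[0,2]$. Exchanging the suprema over $\cR$, $n$ and $M$ gives
$\sup_{\cR \geq 0} [s\cR - E_t(\cR)] = c_s$, and therefore
\begin{equation}
\label{legendre}
E_t(\cR) = \max_{0 \leq s \leq 2} \left[ s\cR - c_s \right].
\end{equation}
The same argument applies to $E_g$, with slopes in $[0,1]$ and $C_s^g$ in place of $C_s$.

For $\cN^{\otimes n}$, the factor in \eqref{comp1} and \eqref{comp2} is $(1+n\log d)^2$,
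which does not affect the limits. By \eqref{comp1}, the part $0 \leq s \leq 1$ of
\eqref{legendre} equals $E_g(\cR)$, which is given by \eqref{ct-eq}. Adding $s = 0$ to
\eqref{ct-eq} changes nothing, since $I_0 = 0$ and $E_g \geq 0$. By \eqref{comp2},
$I_s^{\mathrm{reg}}(\cN)$ exists and equals $c_s$ for $1 \leq s \leq 2$. The theorem
follows. \qed

\end{document}
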